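# Does the volume of solutions of a neural network depend on which examples it is trained on?

Claude

*Autonomous unpublished manuscript*

## Abstract

The density of classifiers (DOC) predicts how the true error is distributed among the solutions with zero training error. The prediction rests on an unproven assumption about how the volume of these solutions varies with the training set. We ask how strongly this volume can vary at all, and whether a larger network can make it vary more. We consider every network with a dense Gaussian first layer, of any width, depth and activation function, and classes with a log-Sobolev inequality and effective dimension $r$. Given the number of examples of each class, the relative fluctuation of the volume is $O((1+\Lambda)/\sqrt r)$, where $e^{-\Lambda}$ is the mean volume and the constant is universal. For roughly balanced training sets of arbitrary size $n$, the same holds with an extra factor $\sqrt{\ln n}$. Up to this logarithm, a class-wise DOC therefore determines the distribution of the true error when $\Lambda\ll\sqrt r$, and the learning curve when $\Lambda\ll r$. The threshold $\sqrt r$ is sharp. For the Gaussian teacher–student perceptron, we also determine the sign of the remaining discrepancy at every sample size and dimension.

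## 1 Introduction

Large neural networks can fit almost any training set and often generalize nevertheless. Martinetz and Martinetz [1] proposed that this happens because bad solutions occupy a small fraction of all solutions. Let $\omega(\mathcal S)$ be the volume of weights with zero error on a training set $\mathcal S$ of size $n$, and let $\omega_\varepsilon(\mathcal S)$ be the volume of the bad ones among them. The means of both are integrals against the DOC, the distribution of the true error over the weights. One would like to conclude that

$$\Big\langle\frac{\omega_\varepsilon(\mathcal S)}{\omega(\mathcal S)}\Big\rangle\approx\frac{\langle\omega_\varepsilon(\mathcal S)\rangle}{\langle\omega(\mathcal S)\rangle}.\tag{1}$$

Equality holds exactly when the bad fraction and the total volume are uncorrelated. Most experiments in [1] showed no correlation, and the reason was left open, with over-parameterization as one candidate. The sequel [2] assumes (1) and notes that concentration of the volumes would justify it.

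Step (1) goes back to Schwartz et al. [3]. It is known as the annealed approximation and is not exact in general [4]. Rigorous work has taken two directions. The first gives upper bounds on the error, for finite classes [5] or for random networks that contain a small teacher [6, 7]. The second determines the typical error of linear models. Theisen et al. [8] do so under an equicorrelation assumption. The closest result is that of Chen and El Alaoui [9], who prove concentration of $\ln\omega$ and a large deviation principle for linear classifiers on Gaussian data with $n$ proportional to the dimension. See [10] for related single-layer formulas. We know of no result that establishes (1) for general nonlinear networks.

In this paper we ask how much $\omega(\mathcal S)$ can depend on which examples were drawn. A wide and deep network can be arbitrarily sensitive to its input, so one might expect the answer to deteriorate with the size of the network. We show that it does not. Apart from the label counts, the dependence is controlled by the effective dimension of the classes and by one number that is read off the DOC.

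## 2 Preliminaries, Notations and Definitions

**Networks.** Inputs lie in $\mathbb R^d$ and labels are $\pm1$. A classifier has the form

$$h_w(x)=F_\theta\big(Wx/|x|\big),\qquad w=(W,\theta).$$

Here $W\in\mathbb R^{k\times d}$ has independent standard normal entries, and $\theta$ is independent of $W$ with an arbitrary distribution. The map $(\theta,u)\mapsto F_\theta(u)\in\{\pm1\}$ is only assumed to be measurable. Volume is measured by the law $\mu$ of $w$, so the total volume is one.

This covers all bias-free fully connected leaky ReLU networks with weights uniform on a sphere, as used in [1]. By homogeneity, neither the length of $w$ nor that of $x$ affects their output. On normalized inputs it also covers biases, arbitrary activations and arbitrary later layers.

**Data.** We say that a distribution has *effective dimension at least $r$* if, for some $\kappa>0$ and all smooth $f$,

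$$\operatorname{Ent}(f^2)\le2\kappa\,\mathbb E|\nabla f|^2\qquad\text{and}\qquad\mathbb E|x-\mathbb Ex|^2\ge r\kappa .$$

For a Gaussian with covariance $\Sigma$ one can take $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For the image of a standard Gaussian under a Lipschitz map, $\kappa$ can be taken as the squared Lipschitz constant. A similar data model is used in [11]. We assume that both class distributions $P_+$ and $P_-$ have effective dimension at least $r$. Their means are arbitrary, and they may overlap.

**Training sets.** We fix labels $y_1,\dots,y_n$, of which $n_\pm$ equal $\pm1$, and draw $x_i\sim P_{y_i}$ independently. The average over these inputs is written $\langle\cdot\rangle$. For i.i.d. training sets, this amounts to conditioning on the labels.

Let $E_\pm(w)$ be the error of $h_w$ on $P_\pm$. The true error $E(w)$ is their mean, weighted by the class probabilities. We use

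- $\omega(\mathcal S)$: the volume of all $w$ with zero training error,
- $\omega_\varepsilon(\mathcal S)$: the volume of those among them with $E(w)\ge\varepsilon$,
- $\phi_\varepsilon(\mathcal S)=\omega_\varepsilon/\omega$: the fraction of bad solutions, set to one if $\omega=0$.

The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Class-wise density of classifiers

The *class-wise DOC* $D$ is the joint distribution of $(E_+,E_-)$ under $\mu$. By Fubini's theorem,

$$Z:=\langle\omega\rangle=\int(1-E_+)^{n_+}(1-E_-)^{n_-}\,dD,$$

$$p_\varepsilon:=\frac{\langle\omega_\varepsilon\rangle}{Z}=\frac1Z\int_{E\ge\varepsilon}(1-E_+)^{n_+}(1-E_-)^{n_-}\,dD .$$

We assume $Z>0$ and put $\Lambda=\ln(1/Z)$. The number $p_\varepsilon$ is the predicted fraction of bad solutions. If $E_+=E_-$ for all $w$, it is the prediction of [1]. The error of the prediction is

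$$p_\varepsilon-\langle\phi_\varepsilon\rangle=\operatorname{Cov}(\phi_\varepsilon,\omega)/Z=\big\langle\phi_\varepsilon\,(\omega/Z-1)\big\rangle .\tag{2}$$

## 3 Results

All proofs not given here are in the Appendix. The first theorem makes no assumption on the data. Collect the inputs as the columns of a matrix $X$, let $s(X)$ be its smallest singular value, and put $L(X)=\ln(1/\omega)$.

**Theorem 1.** *Fix the network and the labels. Either $\omega=0$ for all $X$ of rank $n$, or $L$ is smooth on the matrices of rank $n$ and*

$$\|\nabla L(X)\|_F\le\frac{6\,(1+L(X))}{s(X)} .$$

The network enters only through $L$ itself. Its width and its Lipschitz constant do not appear, and $F_\theta$ need not be continuous. The Gaussian Hölder inequalities of Chen, Dafnis and Paouris [12] have a similar independence of the width, but they compare with independent coordinates. Theorem 1 holds at every nondegenerate Gram matrix. We need this because examples of the same class may be strongly aligned.

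The next two theorems are the main result. Let $c_0=10^{-5}$.

**Theorem 2.** *Let $n\le c_0r$ and $\Delta=(1+\Lambda)/\sqrt r$. Then*

$$\big\langle|\omega/Z-1|\big\rangle\le C\Delta .\tag{3}$$

*Suppose also that $1+\Lambda\le c_0r$. Then for all $t\ge1$,*

$$\operatorname{Prob}\big\{|\ln(\omega/Z)|>C(\Delta^2+\sqrt t\,\Delta)\big\}\le2e^{-t}+e^{-c_0r},\tag{4}$$

*and for each $\varepsilon$ there is $p'\in[0,1]$ with $|p'-p_\varepsilon|\le e^{-c_0r}$ such that*

$$\Big|\sqrt{\ln(1/\langle\phi_\varepsilon\rangle)}-\sqrt{\ln(1/p')}\Big|\le C\Delta .\tag{5}$$

In (5), $p'$ and $\langle\phi_\varepsilon\rangle$ may both be zero, and we then read the left side as zero.

When $n>d$, the matrix $X$ cannot have rank $n$. The conclusion nevertheless survives.

**Theorem 3.** *Let $n>c_0r$, $n_\pm\ge n/4$ and $\Delta=(1+\Lambda)\sqrt{(\ln n)/r}$. Then (3) holds. Moreover, for all $t\ge1$ with $t^2(1+\Lambda)\ln n\le cr$,*

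$$\operatorname{Prob}\big\{\ln(Z/\omega)>C(t^3\Delta^2+t^2\Delta)\big\}\le4e^{-t}.\tag{6}$$

For i.i.d. samples from two equally likely classes, the condition $n_\pm\ge n/4$ fails with probability at most $2e^{-n/8}$. Combining (2) and (3) gives a rigorous form of (1).

**Corollary 1.** *In the setting of either theorem, $|\langle\phi_\varepsilon\rangle-p_\varepsilon|\le C\Delta$ for all $\varepsilon$.*

The set $\{E\ge\varepsilon\}$ may be replaced here by any measurable set of weights. Thus the law of a random solution is within $C\Delta$ of the predicted law in total variation.

Inequality (5) also controls very small fractions. Suppose that the classes are equally likely, that $n_+=n_-$, and that a fraction $g$ of the weights has both class errors at most $\varepsilon/2$. Then $Z\ge g(1-\varepsilon/2)^n$. The inequality of arithmetic and geometric means gives $p_\varepsilon\le e^{-\varepsilon n/2}/g$. For fixed $g,\varepsilon>0$, $n\to\infty$ and $n/r\to0$, we have $\Delta=o(\sqrt n)$, and (5) yields

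$$\langle\phi_\varepsilon\rangle\le e^{-(\varepsilon/2-o(1))n}.$$

This is the exponential decay proposed in [1], without an assumption on the correlation.

### 3.1 Learning curve

For $\Lambda\gg\sqrt r$ the volume can fluctuate by large factors, but the learning curve is more robust. Define

$$\ell(w)=-\sum_{y=\pm}\frac{n_y}{n}\ln(1-E_y(w)),\qquad\hat\ell(m)=\frac{\int\ell\,e^{-m\ell}\,dD}{\int e^{-m\ell}\,dD}.$$

If the label counts match the class probabilities, $\ell$ equals the true error to first order in $E_\pm$. The function $\hat\ell$ is the learning curve predicted by the DOC.

**Corollary 2.** *Consider any sequence of networks and problems with $\Lambda\to\infty$. Assume the setting of Theorem 2 with $\Lambda/r\to0$, or that of Theorem 3 with $\Lambda\ln n/r\to0$. Draw $\mathcal S$, and then draw $w$ from $\mu$ conditioned on zero training error. For each $\delta\in(0,1)$, with probability tending to one,*

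$$\hat\ell\big((1+\delta)n\big)-\delta\frac\Lambda n\;\le\;\ell(w)\;\le\;\hat\ell\big((1-\delta)n\big)+\delta\frac\Lambda n .$$

When $\ell$ is finite almost everywhere, $\Lambda/n$ is the average of $\hat\ell$ over $[0,n]$. The additive term is thus a small multiple of the predicted curve's own average.

### 3.2 Discussion of results

The parameter $\Lambda$ can be much smaller than $n$. For a linear classifier on $N(\pm v,I_d)$ with $|v|^2=d$, it is $O(\ln n)$ as long as $\ln n\le cd$. The prediction is then asymptotically exact for all roughly balanced training sets with $(\ln n)^3=o(d)$.

The two class errors cannot be merged into one, however large $r$ is. Take equally likely classes and any network. With probability $\alpha$, replace the network by a constant classifier. Once both labels occur in $\mathcal S$, the constants are never solutions and have no effect on $\phi_\varepsilon$. In the formula of [1], however, they contribute $\alpha2^{-n}$ at $E=1/2$, and they dominate it as $\alpha\to1$. The class-wise DOC correctly gives them weight zero.

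This suggests a reading of the one experiment in [1] with a visible correlation. The ten-layer network used there had many constant classifiers, and its prediction was too pessimistic.

## 4 Examples

### 4.1 Two Gaussians: the threshold is sharp

For the classes $N(\pm v,I_d)$ we have $r=d$.

**Theorem 4.** *Let $C\sqrt d\le n\le cd$. There are a vector $v$ and a classifier of the form in Section 2 such that $E_+=E_-$ for all $w$, $\Lambda\le n\ln2$, and at $\varepsilon=0.4$*

$$p_\varepsilon\le e^{-cn^2/d}\qquad\text{but}\qquad\langle\phi_\varepsilon\rangle\ge1-e^{-cn^2/d}.$$

The DOC predicts that bad solutions are rare, while in fact almost all solutions are bad. The correlation is negative, so the condition of [1] fails on its own type of synthetic data. The left side of (5) is at least $c\Delta$, so (5) cannot be improved beyond its constant. The classifier is artificial: it mixes a linear unit with a parity of many linear units.

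### 4.2 The perceptron: the sign of the correlation

In the classical teacher–student model the correlation never vanishes, and it has the sign assumed in [1]. Let $x\sim N(0,I_d)$, $y=\operatorname{sign}(w^*\!\cdot x)$ and $h_w(x)=\operatorname{sign}(w\cdot x)$.

**Theorem 5.** *For all $n,d\ge2$ and $0<\varepsilon<1$, we have $\langle\phi_\varepsilon\rangle<p_\varepsilon$. The mean true error of a random solution is less than $(d-1)/(n+d)$.*

The annealed approximation [4] is thus a rigorous upper bound in this model at every finite size. For comparison, the bound of [13], which applies to general classes, gives $2d/(n+1)$ here.

## 5 Discussion

The absence of correlation needs no special property of deep networks, and it does not come from the number of parameters. It follows from the dimension of the variation within each class, provided that the label counts are accounted for. The architecture decides what the DOC is. It cannot invalidate the resulting prediction while $\Delta$ is small.

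The results have limits. The constants are far too crude to account quantitatively for the small experiments in [1]. Convolutional first layers are not covered, and nothing is claimed about gradient descent. We do not know whether the factor $\sqrt{\ln n}$ in Theorem 3 is needed, or whether the bounds can be improved when $\Lambda\ll n$.

## References

1. J. Martinetz, T. Martinetz. Do highly over-parameterized neural networks generalize since bad solutions are rare? arXiv:2211.03570.
2. J. Martinetz, C. Linse, T. Martinetz. Rethinking generalization of classifiers in separable classes scenarios and over-parameterized regimes. arXiv:2410.16868.
3. D. Schwartz, V. Samalam, S. Solla, J. Denker. Exhaustive learning. *Neural Computation* 2, 1990.
4. H. S. Seung, H. Sompolinsky, N. Tishby. Statistical mechanics of learning from examples. *Phys. Rev. A* 45, 1992.
5. D. Haussler, M. Kearns, H. S. Seung, N. Tishby. Rigorous learning curve bounds from statistical mechanics. *Machine Learning* 25, 1996.
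6. G. Buzaglo et al. How uniform random weights induce non-uniform bias. *ICML*, 2024.
7. S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.
8. R. Theisen, J. Klusowski, M. Mahoney. Good classifiers are abundant in the interpolating regime. *AISTATS*, 2021.
9. A. Y. Chen, A. El Alaoui. How abundant are good interpolators? arXiv:2606.06469.
10. F. Camilli, P. Contucci, F. Gerace, E. Mingione. Free energy of single-layer neural networks. arXiv:2612.04281.
11. S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
12. W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. arXiv:1306.2410.
13. D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.
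14. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
15. M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
16. D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
17. D. Slepian. The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 1962.

## A Appendix: Proofs

### Theorem 1

The proof combines the level-1 inequality (see [14]) with the independence used in the Maurey–Pisier proof of Gaussian concentration.

Fix $X$ of rank $n$. Put $G=X^\top X$ and $A_i=\{u:F_\theta(u/|x_i|)=y_i\}$. For positive definite $\Gamma$, let $U$ be a $k\times n$ matrix with independent rows $N(0,\Gamma)$, independent of $\theta$. Let $\Psi(\Gamma)$ be the probability that the $i$-th column of $U$ lies in $A_i$ for all $i$.

The function $\Psi$ integrates a fixed bounded nonnegative function against a Gaussian density. It is therefore smooth, and it is either positive everywhere or zero everywhere. Assume that it is positive.

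Rescaling a column of $X$ does not change $\omega$. Moreover, $\omega(X')=\Psi(X'^\top X')$ whenever $X'$ has the column lengths of $X$. It therefore suffices to consider directions $V$ with columns $v_i\perp x_i$. For these, $\partial_V\omega$ is the derivative of $\Psi$ at $G$ in the direction $V^\top X+X^\top V$.

*Smoothing.* Let $\lambda=s(X)^2/2$ and $M=(I-\lambda XG^{-2}X^\top)^{1/2}$, so that $M^2\succeq I/2$. Put $\tilde X=MX$ and $\tilde V=M^{-1}V$. Then

$$\tilde X^\top\tilde X+\lambda I=G,\qquad\tilde V^\top\tilde X=V^\top X,\qquad\tilde v_i\perp\tilde x_i,\qquad\|\tilde V\|_F\le\sqrt2\,\|V\|_F .$$

With $g$ standard normal in $\mathbb R^k$, let $f_i(u)=\operatorname{Prob}_g\{u+\sqrt\lambda g\in A_i\}$. Then

$$\Psi\big((\tilde X+t\tilde V)^\top(\tilde X+t\tilde V)+\lambda I\big)=\mathbb E_\mu\prod_if_i\big(W\tilde x_i+tW\tilde v_i\big).$$

The gradients of the $f_i$ are bounded by $\lambda^{-1/2}$, so we may differentiate at $t=0$. Values of $\theta$ for which some $A_i$ is a null set contribute nothing. Let $\rho$ be the probability measure with density $\prod_if_i(W\tilde x_i)/\omega\le e^L$ with respect to $\mu$. We obtain

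$$\partial_V\ln\omega=\sum_i\mathbb E_\rho\big[\nabla\ln f_i(W\tilde x_i)\cdot W\tilde v_i\big].\tag{7}$$

*The first factor.* Put $b=\sqrt\lambda\,\nabla\ln f_i(u)=\mathbb E[g\mid u+\sqrt\lambda g\in A_i]$. Jensen's inequality gives

$$e^{|b|^2}\le\mathbb E\big[e^{b\cdot g}\mid u+\sqrt\lambda g\in A_i\big]\le e^{|b|^2/2}/f_i(u).$$

Hence $|\nabla\ln f_i|^2\le(2/\lambda)\ln(1/f_i)$. Since $\mathrm{KL}(\rho\|\mu)\ge0$, we have $\mathbb E_\rho\sum_i\ln(1/f_i)\le L$. Therefore

$$\sum_i\mathbb E_\rho|\nabla\ln f_i(W\tilde x_i)|^2\le2L/\lambda .$$

*The second factor.* Under $\mu$, the vector $W\tilde v_i$ is independent of $(\theta,W\tilde x_i)$. The $i$-th integrand in (7) thus equals $|\nabla\ln f_i|\,|\tilde v_i|\,N_i$, where $N_i$ is standard normal under $\mu$. From

$$\exp(\mathbb E_\rho N_i^2/4)\le\mathbb E_\rho e^{N_i^2/4}\le\sqrt2\,e^L$$

we get $\mathbb E_\rho N_i^2\le4L+2$. Two applications of the Cauchy–Schwarz inequality in (7) now give

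$$|\partial_VL|\le\sqrt2\,\|V\|_F\sqrt{2L/\lambda}\,\sqrt{4L+2}\le\frac{6(1+L)}{s(X)}\|V\|_F .\qquad\square$$

### A truncation lemma

Multiplying a class by a positive constant changes no prediction of the network. We may thus assume $\mathbb E|x_i-\mathbb Ex_i|^2=1$ and $\kappa\le1/r$. Tensorization and Herbst's argument [15, Ch. 5] give, for every $f$ that is $1$-Lipschitz in the Frobenius norm,

$$\big\langle e^{q(f(X)-\langle f\rangle)}\big\rangle\le e^{q^2/(2r)}\qquad(q\in\mathbb R).\tag{8}$$

In particular, $\operatorname{Var}f\le1/r$, and each tail at distance $t$ has probability at most $e^{-rt^2/2}$.

**Lemma 1.** *Let $n\le r/1300$. Let the inputs be independent with effective dimension at least $r$, and give them arbitrary fixed labels. For each $K\ge0$ there is a random variable $\tilde L\in[0,K]$ that equals $\min(L,K)$ outside an event of probability at most $e^{-r/400}$ and satisfies*

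$$\big\langle e^{q(\tilde L-\langle\tilde L\rangle)}\big\rangle\le e^{q^2\sigma^2/2}\quad(q\in\mathbb R),\qquad\sigma=17(1+K)/\sqrt r .$$

*Proof.* Let $\Pi$ project onto the orthogonal complement of the means of the inputs. The columns of $Y=\Pi X$ are independent and centered. Each of the at most $n$ removed directions carries variance at most $1/r$, so the mean squared length of a column lies in $[1-n/r,1]$.

For a unit vector $a$, the function $|Ya|$ is $1$-Lipschitz in $X$. The variance bound gives $\langle|Ya|\rangle\in[0.9,1]$. Hence $|Ya|\in[0.8,1.1]$ outside probability $2e^{-r/200}$. If this holds on a $1/5$-net of the sphere, then $\|Y\|\le1.375$ and $s(X)\ge s(Y)\ge0.8-0.275>1/2$. There is such a net with at most $11^n$ points. Therefore

$$\operatorname{Prob}\{s(X)<1/2\}\le2\cdot11^ne^{-r/200}\le e^{-r/400}.$$

Let $T(X)$ be $(X^\top X)^{1/2}$ with all eigenvalues below $1/2$ raised to $1/2$. It is the upper left block of $\varphi\begin{pmatrix}0&X^\top\\X&0\end{pmatrix}$, where $\varphi(t)=\max(|t|,1/2)$. For symmetric matrices $A,A'$ with orthonormal eigenpairs $(a_i,e_i)$ and $(a'_j,e'_j)$,

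$$\|\varphi(A)-\varphi(A')\|_F^2=\sum_{i,j}\big(\varphi(a_i)-\varphi(a_j')\big)^2(e_i\cdot e_j')^2\le\|A-A'\|_F^2 .$$

So $T$ is $\sqrt2$-Lipschitz.

The volume depends on the inputs only through their Gram matrix. Hence $L(T(X))$ is defined, using input dimension $n$, and it equals $L(X)$ when $s(X)\ge1/2$. By Theorem 1, $\min(L,K)$ is $12(1+K)$-Lipschitz on the convex set of symmetric matrices $\succeq I/2$. This also holds if $L\equiv\infty$ there. Take $\tilde L=\min(L\circ T,K)$ and apply (8). $\square$

### Theorem 2

If $1+\Lambda>c_0r$, then $\Delta\ge\sqrt{c_0}$ and (3) is trivial. Otherwise apply Lemma 1 with $K=2\Lambda+2$. We may take $\sigma=51\Delta$, and then $\sigma^2\le1+\Lambda$.

Put $\tilde Z=\langle e^{-\tilde L}\rangle$. Since $Z\le\tilde Z+e^{-r/400}$ and $e^{-r/400}\le Z/2$,

$$Z/2\le\tilde Z\le e^{-\langle\tilde L\rangle+\sigma^2/2}.$$

It follows that $K-\langle\tilde L\rangle\ge(1+\Lambda)/2$. Hence

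$$\operatorname{Prob}\{\tilde L=K\}\le e^{-(1+\Lambda)^2/(8\sigma^2)}=e^{-r/20808}.$$

So $\omega=e^{-\tilde L}$ outside probability $\eta=2e^{-r/20808}$, and $|Z-\tilde Z|\le\eta$. With $R=e^{-\tilde L}/\tilde Z$ we get

$$\langle|R-\omega/Z|\rangle\le2\eta/Z\le e^{-c_0r}.\tag{9}$$

We have $\ln R=\langle\tilde L\rangle-\tilde L-\gamma$, where $\gamma\in[0,\sigma^2/2]$ is a constant. Together with $|\ln(\tilde Z/Z)|\le e^{-c_0r}\le C\Delta^2$, this proves (4). It also gives, for $q\ge1$,

$$\langle R\rangle=1,\qquad\langle R^q\rangle\le e^{q^2\sigma^2/2},\qquad\langle R^{1-q}\rangle\le e^{q^2\sigma^2/2}.\tag{10}$$

In particular, $\langle|R-1|\rangle\le\min\{2,(e^{2\sigma^2}-1)^{1/2}\}\le3\sigma$. With (9), this proves (3).

For (5), take $p'=\langle R\phi_\varepsilon\rangle$. By (9) it is within $e^{-c_0r}$ of $p_\varepsilon$, and since $R>0$ it vanishes exactly when $\langle\phi_\varepsilon\rangle$ does. Otherwise write $\langle\phi_\varepsilon\rangle=e^{-A}$. Hölder's inequality and (10) give

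$$p'\le\exp(-A+A/q+q\sigma^2/2).$$

If $\sqrt A\ge\sqrt2\sigma$, choose $q=\sqrt{2A}/\sigma$. We obtain $\sqrt{\ln(1/p')}\ge\sqrt A-\sqrt2\sigma$, and this inequality is trivial for smaller $A$. For the reverse inequality, repeat the argument under the probability measure $R\,d\mathrm{Prob}$, with $1/R$ in place of $R$, using the last bound in (10). $\square$

### Theorem 3

The main step shows that networks with a small class error rarely concentrate their mistakes on a fixed part of the class. For a set $B$ of inputs, let $E_B(w)$ be the error of $h_w$ on $P_y$ conditioned on $B$.

**Lemma 2.** *Let $u\ge1$ and $P_y(B)\ge e^{-u}$. For integers $1\le j\le m$ with $mu\le r/2600$,*

$$\int E_B^{\,j}\,(1-E_y)^m\,d\mu\le(11j/m)^j .$$

*Proof.* Draw $j+m$ inputs from $P_y$. Give the first $j$ the wrong label and the others the correct one. Put $K=j\ln(em/j)\in[1,m]$. For this training set,

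$$\langle\omega\rangle=\int E_y^{\,j}(1-E_y)^m\,d\mu\le\max_{E\ge0}E^je^{-mE}=e^{-K}.$$

Apply Lemma 1 with this $K$. Then

$$e^{-\langle\tilde L\rangle}\le\langle e^{-\tilde L}\rangle\le\langle\omega\rangle+e^{-K}+e^{-r/400}\le3e^{-K}.$$

Since $K^2/m\le4j/e$, we also have $u\sigma^2/2\le578\,uK^2/r\le j$. Hence $\langle e^{-u\tilde L}\rangle^{1/u}\le3e^{j-K}$.

Let $\mathcal A$ be the event that the first $j$ inputs lie in $B$. Its probability is at least $e^{-ju}$, and the integral in the lemma equals $\langle\omega\mid\mathcal A\rangle$. By Hölder's inequality, and since $ju+K\le r/400$,

$$\langle\omega\mid\mathcal A\rangle\le e^j\cdot3e^{j-K}+e^{ju-r/400}\le4e^{2j-K}\le(11j/m)^j .\qquad\square$$

*Proof of Theorem 3.* We reveal the inputs one at a time. Put $H=t(1+\Lambda)$ and $u=2t\ln n$. By hypothesis $Hu\le2cr$, and we take $c$ sufficiently small. This also forces $n\ge8$.

Write $a_y=1-E_y$, and let $\chi_i(w)$ indicate that $h_w(x_i)=y_i$. Define

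$$\omega_i=\int\prod_{l\le i}\chi_l\prod_{l>i}a_{y_l}\,d\mu,\qquad Y_i^y=\int_{a_y>0}\ \prod_{l\le i,\ y_l=y}\frac{\chi_l}{a_y}\,d\mu .$$

Thus $\omega_0=Z\ge e^{-H}$ and $\omega_n=\omega$. Each $Y^y$ is a nonnegative martingale that starts at a value at most one. By the maximal inequality, both stay at most $e^H$ outside probability $2e^{-H}$.

Call step $i$ *regular* if $\omega_{i-1}\ge e^{-2H}$ and $Y^\pm_{i-1}\le e^H$. This depends only on $x_1,\dots,x_{i-1}$. At a regular step put $y=y_i$, and let $\pi_i$ be the probability measure proportional to

$$\prod_{l<i}\chi_l\prod_{l>i}a_{y_l}\,d\mu .$$

Its normalizing constant is at least $\omega_{i-1}$. Since $n_y\ge2$, it almost surely gives no mass to $\{a_y=0\}$. Therefore

$$\pi_i\le e^{2H}\mu,\qquad\int a_y^{-(n_y-1)}\,d\pi_i\le e^{2H}Y^y_{i-1}\le e^{3H}.\tag{11}$$

Let $q_i(x)=\pi_i\{w:h_w(x)\ne y\}$, and let $\bar q_i=\int E_y\,d\pi_i$ be its mean under $P_y$. Then

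$$\frac{\omega_i}{\omega_{i-1}}=\frac{1-q_i(x_i)}{1-\bar q_i}.$$

Jensen's inequality in (11), with $1/a_y\ge e^{E_y}$ and $n_y-1\ge n/8$, gives $\bar q_i\le24H/n$.

*The increments are small.* Let $c_1=c_0/8$, $m=\lfloor c_1r/u\rfloor$ and $j=2\lceil H\rceil$. Then $j\le m\le n_y-1$. For any $B$ with $P_y(B)\ge e^{-u}$, we apply Jensen's inequality, Cauchy–Schwarz, (11) and Lemma 2:

$$\int E_B\,d\pi_i\le\Big(\int E_B^{\,j}a_y^m\,d\pi_i\int a_y^{-m}\,d\pi_i\Big)^{1/j}\le e^{5H/j}\,\frac{11j}{m}\le b:=\frac{C_1Hu}{r}.$$

Here $C_1$ is universal. The left side is the mean of $q_i$ over $B$. Consequently the set $B=\{q_i>b\}$ has probability less than $e^{-u}$. Outside probability $ne^{-u}\le e^{-t}$, we thus have $q_i(x_i)\le b$ at all regular steps.

*Summing the increments.* We use the exponential supermartingale of [16]. At regular steps put $\eta_i=q_i(x_i)\mathbf 1\{q_i(x_i)\le b\}$. At all other steps put $\eta_i=\bar q_i=0$. For $0<\gamma\le1/b$,

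$$\big\langle e^{\gamma\eta_i}\mid x_1,\dots,x_{i-1}\big\rangle\le e^{(\gamma+\gamma^2b)\bar q_i}.$$

Choose $1/\gamma=b+\sqrt{bH/t}$, and recall that $\sum_i\bar q_i\le24H$ and $t\le H$. By the maximal inequality, outside probability $e^{-t}$ we have for all $l\le n$

$$\sum_{i\le l}(\eta_i-\bar q_i)\le24\gamma bH+t/\gamma\le25\sqrt{bHt}+bH .$$

Now work outside the three exceptional events, whose total probability is at most $4e^{-t}$. Since $b\le1/2$, each regular step satisfies

$$\ln(\omega_{i-1}/\omega_i)\le\eta_i+\eta_i^2-\bar q_i\le(1+b)(\eta_i-\bar q_i)+b\bar q_i .$$

If steps $1,\dots,l$ are regular, it follows that

$$\ln(Z/\omega_l)\le50\sqrt{bHt}+26bH .\tag{12}$$

For small $c$ the right side is at most $H$, so step $l+1$ is regular too. The first step is regular, and so (12) holds for $l=n$ by induction. Since $bH=2C_1t^3\Delta^2$, this is (6).

It remains to prove (3). If $t^2\Delta$ is below a small constant, then (6) applies and $t^3\Delta^2\le t^2\Delta$. Otherwise $(1-\omega/Z)_+\le1\le Ct^2\Delta$. In both cases

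$$\operatorname{Prob}\{(1-\omega/Z)_+>Ct^2\Delta\}\le4e^{-t}\qquad(t\ge1).$$

Integrate over $t$ and use $\langle|\omega/Z-1|\rangle=2\langle(1-\omega/Z)_+\rangle$. $\square$

### Corollary 2

The function $\Lambda(m)=-\ln\int e^{-m\ell}\,dD$ is concave on $(0,\infty)$. Its derivative is $\hat\ell$, and $\Lambda(n)=\Lambda$. Under the predicted law $e^{-n\ell}d\mu/Z$, Markov's inequality bounds the probability of violating the upper bound by

$$\exp\big[\Lambda(n)-\Lambda((1-\delta)n)-\delta n\,\hat\ell((1-\delta)n)-\delta^2\Lambda\big]\le e^{-\delta^2\Lambda}.$$

The same argument with $e^{-\delta n\ell}$ handles the lower bound. The actual probability of a violation is therefore at most

$$\operatorname{Prob}\{\omega<Ze^{-\delta^2\Lambda/2}\}+2e^{-\delta^2\Lambda/2}.$$

Since $\Delta^2=o(\Lambda)$, the first term tends to zero by (4) or (6), applied with an arbitrarily large fixed $t$. $\square$

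### Theorem 4

All classifiers below are odd in $x$. Hence $E_+=E_-$, and we may replace the examples by $z_i=y_ix_i=v+\xi_i$ with label $+1$ and standard normal $\xi_i$. Choose $|v|^2=(d-3)/n$. We may assume $|v|^2\ge100$.

*The linear part.* Let $\omega_1$ be the volume of solutions of $\operatorname{sign}(w\cdot x)$, with $w$ uniform on the unit sphere, and let $Z_1=\langle\omega_1\rangle$. The error of $w$ is $\Phi(-\beta)$, where $\beta=w\cdot v$ and $\Phi$ is the normal distribution function.

Let $Q$ be the joint law of $(w,\mathcal S)$ conditioned on $w$ being a solution. Its marginal on $\mathcal S$ has density $\omega_1/Z_1$, and its marginal on $w$ is the predicted law. Under $Q$, the logarithm of the density of $\beta$ has derivative

$$n\Big[\frac{\Phi'(\beta)}{\Phi(\beta)}-\frac{\beta}{1-\beta^2/|v|^2}\Big].$$

The bracket is decreasing. It exceeds $0.1$ at $\beta=0.4$ and is below $-0.1$ at $\beta=0.6$. Shifting by $0.1$ shows that $Q\{\beta\notin[0.3,0.7]\}\le2e^{-n/100}$. Note that $\Phi(-0.3)<0.4$.

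Put $\tau=|\sum_i\xi_i|^2/n$. It has the $\chi^2_d$ distribution under the true law. Under $Q$ and given $w$, it is the sum of a $\chi^2_{d-1}$ variable and $(\sum_iw\cdot\xi_i)^2/n$.

If $\beta\le0.7$, the $w\cdot\xi_i$ are independent, and each stochastically dominates a standard normal conditioned to exceed $-0.7$. That variable has mean greater than $0.4$. So $\sum_iw\cdot\xi_i\ge0.3n$ outside probability $e^{-cn}$.

Let $\mathcal A=\{\tau\le d+0.04n\}$. By the chi-square tail bounds and $n\ge C\sqrt d$, there is a universal $c'>0$ such that $\gamma=e^{-c'n^2/d}$ satisfies

$$\operatorname{Prob}(\mathcal A^c)\le\gamma^3,\qquad Q(\mathcal A)\le\gamma^3,\qquad2e^{-n/100}\le\gamma .$$

Markov's inequality on $\mathcal A$ gives $\operatorname{Prob}\{\omega_1>\gamma^2Z_1\}\le2\gamma$.

*The parity part.* Consider $\prod_{l\le k}\operatorname{sign}(w_l\cdot x)$ with $k$ odd. With $g$ standard normal, its volume of solutions is

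$$\omega_2=2^{-n}\sum_{I\subseteq\{1,\dots,n\}}\Big(\mathbb E_g\prod_{i\in I}\operatorname{sign}(g\cdot z_i)\Big)^k .$$

The $z_i$ are almost surely linearly independent, so the inner expectation has modulus less than one for $I\ne\emptyset$. Hence $\omega_2\to2^{-n}$ as $k\to\infty$. The same argument for two independent inputs gives $\mathbb E_\mu(1-2E)^2\to0$. The volume of parity weights with error below $0.4$ thus tends to zero.

*The mixture.* Let $\theta$ select the linear unit with probability $\alpha$ and the parity otherwise, where $(1-\alpha)2^{-n}=\gamma\alpha Z_1$. As $k\to\infty$, we have $\limsup p_{0.4}\le2\gamma$. On the event $\omega_1\le\gamma^2Z_1$, almost surely,

$$\limsup\,(1-\phi_{0.4})\le\frac{\alpha\,\omega_1}{(1-\alpha)2^{-n}}\le\gamma .$$

For large $k$, both $p_{0.4}$ and $1-\langle\phi_{0.4}\rangle$ are therefore at most $4\gamma\le e^{-cn^2/d}$. Finally, the mean error under $\mu$ is $1/2$, so $Z\ge2^{-n}$ by Jensen's inequality. $\square$

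### Theorem 5

Whatever the labels, the vectors $z_i=y_ix_i$ are independent standard normals conditioned on $w^*\!\cdot z_i>0$. The volume $\omega$ is the probability that $g\cdot z_i>0$ for all $i$, with $g$ standard normal.

Fix $w$ with error $E$, that is, at angle $\pi E$ to $w^*$. Given that $w$ is a solution, the $z_i$ are independent standard normals restricted to a wedge of opening $\pi(1-E)$. Up to a common rotation, we can realize them for all $E$ at once as

$$z_i=\big(\rho_i\cos((1-E)\vartheta_i),\ \rho_i\sin((1-E)\vartheta_i),\ \zeta_i\big).$$

Here $\rho_i^2\sim\chi^2_2$, $\vartheta_i$ is uniform on $[0,\pi]$, and $\zeta_i\sim N(0,I_{d-2})$, all independent. The lengths do not depend on $E$, and the inner products

$$z_i\cdot z_j=\rho_i\rho_j\cos\big((1-E)(\vartheta_i-\vartheta_j)\big)+\zeta_i\cdot\zeta_j$$

are nondecreasing in $E$. Slepian's inequality [17] states that the orthant probability of a centered Gaussian vector does not decrease when its covariances increase at fixed variances. So $\omega$ is nondecreasing in $E$ under this coupling. Consequently

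$$\psi(E)=Z\,\big\langle1/\omega\ \big|\ w\text{ is a solution}\big\rangle$$

is nonincreasing.

By Fubini's theorem, $\psi$ is the density of the actual error distribution with respect to the predicted one. It is not constant. Indeed, $\omega$ is continuous in the $z_i$ and is not almost surely constant for $n,d\ge2$, so monotone convergence gives $\psi(0+)=\langle\omega\rangle\langle1/\omega\rangle>1$.

The predicted density is proportional to $(1-E)^n\sin^{d-2}(\pi E)$ and is positive on $(0,1)$. Reweighting it by a nonconstant nonincreasing function strictly decreases every upper tail. Thus $\langle\phi_\varepsilon\rangle<p_\varepsilon$.

Since $\sin(\pi E)/E$ is decreasing, the predicted law is in turn stochastically dominated by $\mathrm{Beta}(d-1,n+1)$, whose mean is $(d-1)/(n+d)$. $\square$
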